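# Local Markov properties of connected component fields without a background colour

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Markov connected component field (MCCF), the conditional odds between two colours at a pixel depend only on the two components that the pixel would belong to. We ask when this property forces a strictly positive density on a finite graph to be a MCCF. The answer depends on both the number of colours and the lattice. With four or more colours it does so on every graph. With three colours it fails on every graph with an edge, but a natural strengthening works on all graphs. With two colours it holds on planar rectangles with the first or second order neighbourhood. It fails on all sufficiently large boxes of the first order lattice in dimension three or more, where we construct a homogeneous finite range counterexample that also has the global Markov property of MCCFs.

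*Key words:* Connected components; Cubic lattice; Graph folding; Hammersley-Clifford theorem; Identifiability; Markov connected component fields.

*AMS Subject classification:* Primary 60G60. Secondary 62M40, 05C40.

## 1. Introduction

Møller & Waagepetersen (1998) introduced Markov connected component fields (MCCFs), whose densities are products of weights attached to the monochrome components of an image. A pixel that is recoloured leaves one component and enters another, and for a MCCF the resulting ratio of densities can be computed from these two components. This is all that a single site Metropolis algorithm sees of the model. Can a MCCF be recognized from this property?

When one colour is a background whose components carry no weight, Møller & Waagepetersen obtain such a characterization. They remark that they were unable to find one without a background. The Hammersley-Clifford theorem suggests that a characterization should be indifferent to the number of colours and to the graph. We examine the dependence on both, and find that both matter.

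All densities in this paper are strictly positive and all graphs are finite. We compare three properties of a field with $q$ colours:

- (L) The odds between two colours at a pixel depend only on the two components concerned.
- (W) Each colour has a weight, determined by the component that it would create at the pixel, and the conditional probabilities are proportional to these weights.
- (F) The field is a MCCF.

It is immediate that (F) ⇒ (W) ⇒ (L). Table 1 shows what we prove about the converses.

| | (L) ⇒ (W) | (W) ⇒ (F) |
|---|---|---|
| $q=2$ | true on every graph | true on first and second order planar rectangles; false on the 6-cycle and on large first order boxes in $\mathbb Z^d$, $d\ge3$ |
| $q=3$ | false on every graph with an edge | true on every graph |
| $q\ge4$ | true on every graph | true on every graph |

*Table 1. The two converse implications.*

In particular, on a first order box in $\mathbb Z^d$ with at least 17 pixels along each side, (L) characterizes MCCFs **if and only if $q\ge4$, or $q=2$ and $d\le2$.**

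The characterization with a background colour rests on the theory of nearest-neighbour Markov point processes in Baddeley & Møller (1989) and Baddeley, Van Lieshout & Møller (1996); see also Chin & Baddeley (2000). There the empty configuration serves as a reference for Möbius inversion, as in Grimmett (1973). Without a background, deleting a pixel from one component adds it to another, and the two effects have to be separated.

On a complete graph, (L) resembles the branching property of entropies, from which Ng (1974) derives a sum representation. Known failures of the Hammersley-Clifford theorem, such as those of Moussouris (1974) and Chandgotia & Meyerovitch (2016), come from forbidden configurations, whereas our counterexamples have none. For binary fields we use graph folding, which goes back to Nowakowski & Winkler (1983). Chandgotia (2017) uses folding to extend the Hammersley-Clifford theorem, but he folds the set of colours and we fold the set of pixels.

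Section 2 defines the Markov properties. Section 3 gives the results valid on all graphs, including an identifiability result for three or more colours. Section 4 treats binary fields, first in the plane and then on the cubic lattice. Two longer proofs are placed in the appendices.

## 2. Definitions and Markov properties

We begin with the three properties, and then express (L) as a system of linear equations.

### 2.1 Definitions

Let $I$ be a finite set of pixels with a symmetric and reflexive relation $\sim$, and let $V=\{0,\dots,q-1\}$, $q\ge2$. Distinct related pixels are called neighbours. For $A\subseteq I$, let $\partial A$ be the set of pixels outside $A$ with a neighbour in $A$, and call $\bar A=A\cup\partial A$ the closure of $A$. On $\mathbb Z^d$ the first and second order relations are $\|i-j\|^2\le1$ and $\|i-j\|^2\le2$.

The *components* of an image $x\in V^I$ are its maximal connected sets of constant colour. They form the set $\mathcal K(x)$, and $l(x_K)$ is the colour of $K\in\mathcal K(x)$. Let $X$ be a random field with density $p>0$, and put $H=\log p$. The field is a MCCF if

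$$H(x)=\text{const}+\sum_{K\in\mathcal K(x)}\psi(K,l(x_K)) \tag{F}$$

for some real function $\psi$. Such functions $H$ form a linear space $\mathcal M(I)$.

Let $x^{i,a}$ be $x$ with pixel $i$ given colour $a$, and let $K_i^a(x)$ be the component of $x^{i,a}$ containing $i$. The conditional log odds at $i$ are
$$\Delta_i^{ab}H(x)=H(x^{i,a})-H(x^{i,b}).$$
The two local Markov properties are as follows.

**(L)** For all $i,a,b$, the function $\Delta_i^{ab}H(x)$ depends on $x$ only through $(K_i^a(x),K_i^b(x))$.

**(W)** There are functions $f_i^a$ such that $\Delta_i^{ab}H(x)=f_i^a(K_i^a(x))-f_i^b(K_i^b(x))$ for all $i,a,b,x$.

Clearly (W) implies (L). To obtain (W) from (F), let $f_i^a(K)=\psi(K,a)-\sum_{K'}\psi(K',a)$, where $K'$ runs through the connected components of $K\setminus\{i\}$. For $q=2$, (L) says that the conditional distribution of $X_i$ depends only on the coloured components of $x_{I\setminus\{i\}}$ adjacent to $i$.

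We shall also refer to a global property.

**(G)** Let $A,B,C$ partition $I$, and let $\mathcal A\times\{x_B\}\times\mathcal C$ be a nonempty product set of images, none of which has a component meeting both $A$ and $\bar C$. Then $X_A$ and $X_C$ are conditionally independent given that $X$ lies in this set.

Property (G) implies the conditional independence that Møller & Waagepetersen establish for MCCFs and all Markov partitions.

### 2.2 Linked pixels

Call distinct pixels $i,j$ *$l$-linked* in $x$ if they are joined by a path whose interior pixels all have colour $l$. Neighbours are $l$-linked for every $l$. The notion does not depend on $x_i$ or $x_j$, and it means that $j$ lies in the closure of $K_i^l(x)$. We say *linked* if the pixels are $l$-linked for some $l$.

**Lemma 1** Property (L) holds if and only if $\Delta_i^{ab}\Delta_j^{ce}H(x)=0$ whenever $i\ne j$ are not $l$-linked in $x$ for any $l\in\{a,b\}\cap\{c,e\}$.

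*Proof:* Changing $x_j$ between $c$ and $e$ leaves $K_i^l$ unchanged if $l\notin\{c,e\}$ or if $i,j$ are not $l$-linked. This proves necessity.

For sufficiency, note that $K_i^l(x)=K$ means that $x$ equals $l$ on $K\setminus\{i\}$ and differs from $l$ on $\partial K$. So if two images have the same pair $(K_i^a,K_i^b)$, we can pass from one to the other a pixel at a time without changing that pair. If a step changes $j\neq i$ to or from a colour $l\in\{a,b\}$, then $j$ is outside the closure of $K_i^l$. Hence no step changes $\Delta_i^{ab}H$. □

## 3. Characterization results on arbitrary graphs

The results of this section require no assumptions on $\sim$.

**Theorem 1** Let $p>0$ be a density on $V^I$.

(a) If $q\ge3$, then (W) and (F) are equivalent.

(b) If $q\ne3$, then (L) and (W) are equivalent.

In particular, for $q\ge4$ the field is a MCCF if and only if it satisfies (L).

*Proof:* See Appendix A. □

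**Example 1** Let $q=3$, let $i,j$ be neighbours, and let $H(x)=1(x_i=1,x_j=2)$ up to a constant. For $a\neq b$, the pair $(K_i^a,K_i^b)$ tells us whether $x_j$ is $a$, $b$ or the third colour. The same applies with $i$ and $j$ interchanged, so (L) holds.

Under (W), both $\Delta_i^{01}\Delta_j^{02}H$ and $\Delta_i^{02}\Delta_j^{01}H$ would equal the change in $f_i^0(K_i^0)$ when $j$ is given colour 0. Here they are 1 and 0, so (W) fails. □

With three or more colours, the potential is essentially unique.

**Corollary** For $q\ge3$, potentials $\psi$ and $\psi'$ define the same density if and only if there are constants $c_i$ such that $\psi'(K,a)-\psi(K,a)=\sum_{i\in K}c_i$ for all connected $K$ and all $a$.

*Proof:* Sufficiency is clear. Conversely, let $\Phi_a(A)$ be the sum of $(\psi'-\psi)(K,a)$ over the connected components $K$ of $A$. Then $\sum_a\Phi_a(x^{-1}(a))$ is constant. Applying $\Delta_i^{ab}\Delta_j^{ac}$ with $a,b,c$ distinct shows that all mixed second differences of $\Phi_a$ vanish. Thus $\Phi_a(A)=\sum_{i\in A}c_{i,a}$, and applying $\Delta_i^{ab}$ gives $c_{i,a}=c_{i,b}$. □

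The corollary is false for $q=2$, since the length of the boundary between the colours can be charged to either of them.

## 4. Binary fields

From now on $V=\{0,1\}$ and $\Delta_i=\Delta_i^{10}$. By Lemma 1 and Theorem 1, both (L) and (W) are equivalent to

$$\Delta_i\Delta_jH(x)=0\quad\text{whenever $i$ and $j$ are not linked in $x$.}\tag{1}$$

Whether (1) implies (F) depends on the graph.

### 4.1 Planar lattices

We call $I$ *foldable* if its pixels can be ordered so that each pixel $v$ after the first has an earlier pixel $u$ satisfying $u\sim i$ for every earlier neighbour $i$ of $v$. We do not require $u\sim v$.

**Theorem 2** On a foldable graph, a positive binary density is that of a MCCF if and only if it satisfies (L). This applies to rectangles in $\mathbb Z^2$ with the first or second order relation, and to boxes in $\mathbb Z^d$ with the relation $\|i-j\|_\infty\le1$.

*Proof:* We use induction on $|I|$, the case of one pixel being trivial. Assume (L). Let $v$ be the last pixel, choose $u$ as in the definition, and put $H'(x)=H(x^{v,x_u})$. By Theorem 1(b), $\Delta_vH=f(K_v^1)-g(K_v^0)$ for some $f,g$. Hence

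$$H-H'=(x_v-x_u)\Delta_vH=x_vf(K_v^1)-x_uf(K_v^1)+(1-x_v)g(K_v^0)-(1-x_u)g(K_v^0).$$

The first term on the right is a function of the component containing $v$ and its colour, so it belongs to $\mathcal M(I)$.

For the second term, suppose $x_u=1$ and let $K$ be the component containing $u$. Every neighbour of $v$ with colour 1 lies in $K$. Therefore $K_v^1$ is the connected component of $K\cup\{v\}$ containing $v$, and is determined by $K$. So the second term belongs to $\mathcal M(I)$. By symmetry the last two terms do as well.

It follows that $H'$ satisfies (1) on $I$, and it does not depend on $x_v$. Suppose $i,j$ are not linked in an image on $I\setminus\{v\}$, and extend this image by $x_v=x_u$. They are still not linked: replacing $v$ by $u$ in a linking path would give a walk in $I\setminus\{v\}$ that contains a linking path. Thus $H'$ satisfies (1) on $I\setminus\{v\}$, and by induction it has a potential $\psi'$ there. Summing $\psi'$ over the connected components of $K\setminus\{v\}$ defines a potential for $H'$ on $I$. Hence $H\in\mathcal M(I)$.

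For the lattices, use the lexicographic order. Under the first order planar relation, the earlier neighbours of $(r,s)$ are among $(r-1,s)$ and $(r,s-1)$. Take $u=(r-1,s-1)$ if both are present, and otherwise take the only earlier neighbour. For the relation $\|i-j\|_\infty\le1$, which is the second order relation when $d=2$, obtain $u$ by decreasing the first coordinate of $v$ that is not minimal in the box. □

**Example 2** Let $I$ be the 6-cycle. Only opposite pixels can fail to be linked, and they do so when each of the two arcs between them contains both colours. Thus (1) consists of $3\cdot4=12$ equations, and its solutions form a space of dimension at least $64-12=52$.

There are 31 connected sets. So the constants together with the potentials for one given colour span a space of dimension at most 32. The spaces for the two colours both contain the 13 independent functions $1$, $x_i$ and $x_ix_{i+1}$. Hence $\dim\mathcal M(I)\le 64-13=51$, and (L) does not imply (F). □

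### 4.2 The cubic lattice

A corner of a first order box in $\mathbb Z^3$ cannot be folded away. The next theorem shows that the conclusion of Theorem 2 fails there as well.

**Theorem 3** There are a finite set $U\subset\mathbb Z^3$ and a binary pattern $\xi_U$ with the following property. Let $I$ be a box in $\mathbb Z^d$, $d\ge3$, with the first order relation and at least $11$, $11$ and $17$ pixels along its first three sides. Let $N(x)$ count the translates of $U$ in $I$ on which $x$ shows the pattern. Then for every $\theta\ne0$, the field with density
$$p(x)\propto\exp(\theta N(x))$$
satisfies (L), (W) and (G), but is not a MCCF.

The pattern consists of four interwoven connected sets, two of each colour. All but four of its pixels touch both sets of the opposite colour. The next lemma lists the properties we need. Put $\Lambda=\{1,\dots,11\}^2\times\{-8,\dots,8\}$, and let $\rho$ map each point of $\mathbb Z^3$ to the nearest point of $\Lambda$.

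**Lemma 2** There are a labelling $(\alpha,\beta):\Lambda\to\{0,1\}^2$, a set $U\subset\Lambda$, and six special pixels $j,k,j',k'\in U$ and $w,w'\in\Lambda\setminus U$ such that the following hold for the image $\xi=\alpha+\beta \bmod 2$.

(i) The labels of neighbours differ in at most one coordinate.

(ii) The four classes into which the labels divide $U$ are connected. The pixels $j,k,j',k'$ lie in the closures of both classes with $\beta=1$, $\beta=0$, $\alpha=1$, $\alpha=0$, respectively. Every other pixel of $U$ lies in the closures of at least three classes.

(iii) The adjacencies among the special pixels are exactly $j\sim w\sim k$ and $j'\sim w'\sim k'$. The image $\xi$ is 1 at $j,k,j',k'$ and 0 at $w,w'$. Apart from $w$ and $w'$, the neighbours of $j,k,j',k'$ have $\beta=1$, $\beta=0$, $\alpha=1$, $\alpha=0$, respectively.

(iv) The component $D$ of $\xi$ containing $w$ contains all neighbours of $w$ except $j,k$. No special pixel other than $w$ lies in the closure of $D\setminus\{w\}$. The corresponding statements hold for the component $D'$ containing $w'$.

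(v) If $x$ agrees with $\xi$ outside the special pixels and $\tau\in\mathbb Z^3\setminus\{0\}$, then $x_{\rho(i+\tau)}\ne\xi_i$ for some $i\in U$.

*Proof:* See Appendix B. □

*Proof of Theorem 3:* Let $h(x)=1(x_U=\xi_U)$. The function $N$ is a sum of translates of $h$, so it suffices to verify the Markov properties for $h$.

*The local properties.* Any two distinct pixels $i,i'\in U$ are linked in every image that agrees with $\xi$ on $U\setminus\{i,i'\}$. Indeed, by (ii) they lie in the closure of a common class, unless they form one of the pairs $\{j,k\}$ and $\{j',k'\}$. That class is connected and monochrome, so it contains the interior of a linking path. The two exceptional pairs have a common neighbour and are always linked.

Now $\Delta_i\Delta_{i'}h(x)\neq0$ is possible only if $i,i'\in U$ and $x$ agrees with $\xi$ on the rest of $U$. Hence $h$ satisfies (1).

*The global property.* We show that on a product set as in (G), $h$ is a function of $x_A$ alone or of $x_C$ alone. Otherwise $U$ meets $C$ in a pixel $i'$, and the set contains images $y,y'$ that agree outside $A$ and have $h(y)=1$, $h(y')=0$. These images differ at some $i\in U\cap A$.

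Take a path linking $i$ and $i'$ in $y$. Its interior is nonempty, since $A\cap\bar C=\emptyset$. The interior is monochrome and meets $\bar C$, so it avoids $A$ and has the same colour in $y'$. In one of $y$ and $y'$ the pixel $i$ also has this colour. A component then meets both $A$ and $\bar C$, a contradiction. Thus $N$ is a function of $x_A$ plus a function of $x_C$ on the product set, which proves (G).

*An identity for MCCFs on $\Lambda$.* For $\epsilon,\eta\in\{0,1\}^2$, define $x=x^{\epsilon\eta}$ to agree with $\xi$ outside the special pixels, with
$$(x_j,x_k)=\epsilon,\qquad (x_{j'},x_{k'})=\eta,\qquad x_w=1(\epsilon\ne(1,1)),\qquad x_{w'}=1(\eta=(0,0)).$$
Neither of the triples $j,w,k$ and $j',w',k'$ is ever monochrome. We shall prove that

$$\sum_{\epsilon,\eta}(-1)^{\epsilon_1+\epsilon_2+\eta_1+\eta_2}H(x^{\epsilon\eta})=0\qquad\text{for all }H\in\mathcal M(\Lambda).\tag{2}$$

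We first show that no component of any $x^{\epsilon\eta}$ contains both $j$ and $k$, or both $j'$ and $k'$. Consider a monochrome self-avoiding path joining such a pair. By (iv), the pixels of $D\setminus\{w\}$ have colour 0 and their neighbours outside $D$ have colour 1. The path could enter and leave $D\setminus\{w\}$ only through $w$, so it avoids this set. It therefore avoids $w$, since otherwise it would contain $j,w,k$. Likewise it avoids $w'$.

Now relabel $j,k,j',k'$ so that each label has the parity of the new colour, keeping $\beta=1$, $\beta=0$, $\alpha=1$, $\alpha=0$, respectively. By (i) and (iii), neighbours of equal colour outside $\{w,w'\}$ have equal labels. The label is thus constant along the path. This is impossible, because its endpoints have different labels.

To prove (2), divide the components of $x^{\epsilon\eta}$ into four groups.

1. *Components of colour 0 meeting $D$.* They lie inside $D$, because $w$ has colour 0 only when $j$ and $k$ have colour 1. Their total potential depends only on $\epsilon$.

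2. *The other components of colour 0.* Fix $\eta$, and let $Y$ be the set of pixels outside $D$ with colour 0 when $\epsilon=(0,0)$. For general $\epsilon$, this set is obtained from $Y$ by deleting $j$ if $\epsilon_1=1$ and $k$ if $\epsilon_2=1$. As $j$ and $k$ lie in different connected components of $Y$, the total potential is a function of $(\epsilon_1,\eta)$ plus a function of $(\epsilon_2,\eta)$.

3. *The component of $w'$, when it has colour 1.* By (iv) it is $\{w'\}$, and its contribution depends only on $\eta$.

4. *The other components of colour 1.* Fix $\epsilon$ and argue as for group 2, starting from $\eta=(1,1)$. The total potential is a function of $(\epsilon,\eta_1)$ plus a function of $(\epsilon,\eta_2)$.

Each of these terms is independent of at least one of $\epsilon_1,\epsilon_2,\eta_1,\eta_2$, so its alternating sum vanishes. This proves (2).

*Conclusion.* Translate $I$ so that it contains $\Lambda\times\{0\}$, and extend $\rho$ to $I$ by ignoring all coordinates after the third. Then $\rho$ preserves $\sim$. For $x\in V^\Lambda$, the components of $x\circ\rho$ are therefore the connected components of the sets $\rho^{-1}(K)$, $K\in\mathcal K(x)$. Consequently, if $N\in\mathcal M(I)$, then $x\mapsto N(x\circ\rho)$ belongs to $\mathcal M(\Lambda)$.

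By (v), $N(x^{\epsilon\eta}\circ\rho)=m\,h(x^{\epsilon\eta})$, where $m\ge1$ counts the translates in the last $d-3$ directions. Since $h(x^{\epsilon\eta})$ is nonzero only for $\epsilon=\eta=(1,1)$, the sum in (2) equals $m\neq0$. Hence $N\notin\mathcal M(I)$. □

### 4.3 Final remarks

For planar binary images, or for four or more colours, a positive model specified through compatible local odds of the form (L) always has a component potential. For binary images on the first order cubic lattice, even the local and global properties together do not guarantee one.

We have not determined all graphs on which the binary characterization holds, and we do not claim that the box in Theorem 3 is the smallest possible. Densities with zeros are not covered.

## Appendix A: Proof of Theorem 1

### A.1 Three or more colours

We prove (F) assuming either that $q\ge3$ and (W) holds, or that $q\ge4$ and (L) holds. This gives (a), and also (b) for $q\ge4$.

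In both cases Lemma 1 gives, for $i\ne j$,

$$\Delta_i^{ab}\Delta_j^{ce}H=0\quad\text{if }\{a,b\}\cap\{c,e\}=\emptyset.\tag{A1}$$

The first step is to find set functions $\lambda_{ij}^a$ such that

$$\Delta_i^{ab}\Delta_j^{ac}H(x)=\lambda_{ij}^a\big(x^{-1}(a)\setminus\{i,j\}\big)\quad\text{for all distinct }a,b,c.\tag{A2}$$

Under (W), the operator $\Delta_j^{ac}$ annihilates $f_i^b(K_i^b)$. The left side of (A2) is then $\Delta_j^{ac}f_i^a(K_i^a)$, which has the required form.

Suppose instead that $q\ge4$ and (L) holds. Since $\Delta_i^{ab}=\Delta_i^{ab'}+\Delta_i^{b'b}$, (A1) shows that the left side of (A2) is unchanged when $b$ is replaced by any $b'\notin\{a,c\}$. Similarly $c$ may be replaced by any $c'\notin\{a,b\}$. There are at least three colours other than $a$, so these replacements connect all admissible pairs $(b,c)$.

Next change a third pixel $k$ between colours $e,e'\ne a$. We may choose $b\notin\{a,e,e'\}$, and then (A1), applied to $i$ and $k$, shows that the left side is unchanged. This proves (A2).

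For a set function $\Phi$, write $\delta_k\Phi(A)=\Phi(A\cup\{k\})-\Phi(A)$ when $k\notin A$. By (A2), $\lambda_{ij}^a=\lambda_{ji}^a$. Also $\delta_k\lambda_{ij}^a=\delta_j\lambda_{ik}^a$, since both are given by $\Delta_i^{ab}\Delta_j^{ac}\Delta_k^{ac}H$. Hence, for $|T|\ge2$, the number
$$\phi_a(T)=\Big(\prod_{k\in T\setminus\{i,j\}}\delta_k\Big)\lambda_{ij}^a(\emptyset)$$
does not depend on the choice of distinct $i,j\in T$. Put
$$\Phi_a(A)=\sum_{T\subseteq A,\ |T|\ge2}\phi_a(T).$$
Möbius inversion gives $\delta_i\delta_j\Phi_a=\lambda_{ij}^a$.

Let $H_0(x)=H(x)-\sum_a\Phi_a(x^{-1}(a))$. The differences of $H_0$ of the types in (A1) and (A2) all vanish. So do the remaining mixed differences, because
$$\Delta_i^{ab}\Delta_j^{ab}=\Delta_i^{ab}\Delta_j^{ac}+\Delta_i^{ab}\Delta_j^{cb}.$$
Thus $H_0$ is a constant plus a sum of single pixel terms, and $H_0\in\mathcal M(I)$.

Finally, Lemma 1 shows that $\delta_i\delta_j\Phi_a(A)=0$ when $i$ and $j$ lie in different connected components of $A\cup\{i,j\}$. If $A$ and $B$ are disjoint with no edge between them, then
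$$\Phi_a(A\cup B)-\Phi_a(A)-\Phi_a(B)+\Phi_a(\emptyset)$$
telescopes into a sum of such differences, and so vanishes. As $\Phi_a(\emptyset)=0$, the function $\Phi_a$ is additive over connected components. Therefore $H\in\mathcal M(I)$. □

### A.2 Two colours

Assume (L) with $q=2$, and fix a pixel $v$. Call $(A,B)$ *admissible* if $A=K_v^1(x)$ and $B=K_v^0(x)$ for some $x$, and write $h(A,B)=\Delta_vH(x)$. We must find $f,g$ with $h(A,B)=f(A)-g(B)$ for all admissible pairs.

In an image representing $(A,B)$, the set $\partial A$ has colour 0, the set $\partial B$ has colour 1, and $A\cap B=\{v\}$. Call the pair *tight* if $A\subseteq\bar B$ or $B\subseteq\bar A$.

Suppose the pair is not tight, and choose $j\in A\setminus\bar B$ and $k\in B\setminus\bar A$. Flipping $j$, flipping $k$, and flipping both produce admissible pairs $(A',B)$, $(A,B')$ and $(A',B')$, with $A'\subsetneq A$ and $B'\subsetneq B$. Every path from $j$ to $k$ has an interior pixel in $\partial A$ and one in $\partial B$. So $j$ and $k$ are not linked, whatever the colour of $v$. By Lemma 1,

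$$h(A,B)=h(A',B)+h(A,B')-h(A',B').$$

Every function $f(A)-g(B)$ satisfies the same identity. By induction on $|A|+|B|$, it is enough to represent $h$ on the tight pairs.

Form the bipartite graph whose two vertex classes are the possible sets $A$ and the possible sets $B$, and whose edges are the tight pairs. If this graph is a forest, $f$ and $g$ can be defined successively along its edges. It remains to exclude cycles.

For $Y\ni v$, let $\pi(Y)$ be the connected component of $\{v\}\cup\partial Y$ containing $v$. Every admissible pair satisfies

$$\pi(A)\subseteq B,\qquad\pi(B)\subseteq A.\tag{A3}$$

Moreover, $B\subseteq\bar A$ implies $B=\pi(A)$, and $A\subseteq\bar B$ implies $A=\pi(B)$. Each edge can therefore be directed from some $Y$ to $\pi(Y)$, and each vertex then has at most one outgoing edge.

A cycle must consequently be directed. Write it as $Y_1,\dots,Y_{2m}$, with $m\ge2$ and $Y_{n+1}=\pi(Y_n)$ cyclically. By (A3), $Y_{n+2}=\pi(Y_{n+1})\subseteq Y_n$ for all $n$. Going around the cycle gives $Y_1=Y_3$, a contradiction. □

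## Appendix B: Proof of Lemma 2

Write pixels as $(r,s,t)$. We call $r$ the *layer* and $(s,t)$ the *cell*. We construct the half $t\ge0$ and obtain the other half by symmetry.

**The labelling.** Let
$$(\gamma_1,\dots,\gamma_{11})=(0,1,1,0,0,1,0,0,1,1,0).$$
Define $R(s,0)=\gamma_s$ and $R(s,t)=1(s=9)$ for $1\le t\le8$. Let $Q=R$, except that $Q(9,8)=0$. A third array $P$ is given in Table 2. Let $Z$ be the set of its bold cells, namely those with $t\le4$, the cells $(s,5)$ with $s\le10$, the cells in $\{9,10\}\times\{6,7,8\}$, and $(8,8)$.

| $t$ \ $s$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| 8 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | **1** | **1** | **0** | 0 |
| 7 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | **1** | **0** | 0 |
| 6 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | **1** | **0** | 0 |
| 5 | **1** | **1** | **1** | **1** | **1** | **1** | **1** | **1** | **1** | **0** | 0 |
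| 4 | **0** | **0** | **0** | **0** | **0** | **0** | **0** | **0** | **0** | **0** | **0** |
| 3 | **0** | **1** | **1** | **1** | **1** | **1** | **1** | **1** | **1** | **1** | **1** |
| 2 | **0** | **1** | **1** | **0** | **0** | **0** | **0** | **0** | **0** | **0** | **0** |
| 1 | **0** | **1** | **1** | **0** | **0** | **1** | **1** | **1** | **1** | **1** | **0** |
| 0 | **0** | **1** | **1** | **0** | **0** | **1** | **0** | **0** | **1** | **1** | **0** |

*Table 2. The array $P$, with $Z$ in bold.*

For $t\ge0$, the layers other than layer 5 are labelled as follows, the arrays being evaluated at the cell.

| $r$ | 1 | 2 | 3 | 4 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\alpha$ | 0 | 1 | 1 | 0 | 1 | 0 | 0 | 1 | 1 | 0 |
| $\beta$ | $R$ | $R$ | $P$ | $P$ | $Q$ | $Q$ | $P$ | $P$ | $R$ | $R$ |

Layer 5 has label $(0,Q)$ on the cells in
$$E=\{(s,t):t\le5\}\cup\{(s,7):s\ge9\},$$
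and label $(1,P)$ on the other cells.

At $t=0$ the label is $(\gamma_r,\gamma_s)$. We may therefore extend the labelling to $\Lambda$ by requiring that the map $\sigma(r,s,t)=(s,r,-t)$ interchange $\alpha$ and $\beta$.

**The set $U$.** Let $U^+$ consist of

- the pixels in layers $3,4,8,9$ with cell in $Z$, and
- the *strands* $\{(r,s,t):0\le t\le T\}$ for $r\in\{1,2,5,6,7,10,11\}$ and $s\in\{8,9\}$.

Here $T=5$ if $r=5$, $T=7$ if $(r,s)$ is $(6,9)$ or $(7,9)$, and $T=8$ otherwise. Each strand has the constant label $(\gamma_r,\gamma_s)$.

Put $U=U^+\cup\sigma U^+$ and
$$j=(4,8,8),\qquad w=(5,8,8),\qquad k=(6,8,8).$$
Let $j',w',k'$ be their images under $\sigma$.

**Verification of (i).** Within each layer other than 5, $\alpha$ is constant. Two consecutive layers other than 5 have either the same $\alpha$ or the same array. Each of the labels $(0,Q)$ and $(1,P)$ shares a coordinate with the label $(0,P)$ of layer 4 and with the label $(1,Q)$ of layer 6.

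Within layer 5 we need $Q(c)=P(c')$ for neighbouring cells $c\in E$ and $c'\notin E$. For $c=(9,7)$ and $c'=(8,7)$ both sides are 1. In all other cases the cells have the same $s$, and both sides equal $1(s=9)$.

**Verification of (ii).** Call two pixels *joined* if they are connected within a label class of $U$. The array $P$ divides $Z$ into six connected sets of constant value. These contain the cells
$$(8,0),\quad(9,0),\quad(8,2),\quad(9,3),\quad(8,4),\quad(9,5),$$
respectively. At each of these cells, the pixel in layer $3,4,8$ or $9$ has the same label as the adjacent strand in layer $2,5,7$ or $10$, respectively. Thus every pixel of $U^+$ is joined to a pixel $(r,s,0)$ with $s\in\{8,9\}$.

For pixels of $U^+$ in layers 8 and 9 we may take $r=7$ and $r=10$, respectively. These pixels are therefore joined to the square $S=\{8,9\}^2\times\{0\}$. Applying $\sigma$ shows that every pixel $(r,s,0)$ with $s\in\{8,9\}$ is joined to $S$. Hence all of $U^+$ is joined to $S$, and by symmetry so is all of $U$. Since $S$ has exactly one pixel of each label, the four classes are connected.

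Every pixel of $U^+$ has a neighbour in $U^+$ whose label differs in $\alpha$. To find it, pair the layers as $\{1,2\},\{3,4\},\{6,7\},\{8,9\},\{10,11\}$, and use layer 6 for pixels in layer 5. In particular this proves the assertions about $j$ and $k$, whose labels are $(0,1)$ and $(1,0)$.

Every pixel of $U^+$ other than $j,k$ also has a neighbour in $U^+$ whose label differs in $\beta$. Table 2 shows that every cell of $Z$ except $(8,8)$ has a neighbour in $Z$ with the other value of $P$. For a strand, use the other strand in the same layer. This leaves only the pixels $(r,8,8)$ with $r=3,7,8,9$, for which we use the neighbours in layers $2,8,7,10$, respectively. The assertions for $\sigma U^+$ follow by symmetry.

**Verification of (iii).** The label of $w$ is $(1,1)$. At the cell $(8,8)$ and its three neighbours we have $P=1$ and $Q=0$. So the neighbours of $j$ other than $w$ have $\beta=1$, and those of $k$ have $\beta=0$. The rest follows from the coordinates and from symmetry.

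**Verification of (iv).** Let
$$D=\{(5,s,7):s\le8\}\cup\{(5,s,8):s\le9\}.$$
This connected set has label $(1,1)$ and hence colour 0. Its neighbours in layers 4 and 6 have labels $(0,1)$ and $(1,0)$. Its neighbours in layer 5 are at the cells $(s,6)$ with $s\le8$ and $(10,8)$, which have label $(1,0)$, and at $(9,7)$, which has label $(0,1)$.

All these neighbours have colour 1, so $D$ is the component of $\xi$ containing $w$. The other assertions can be read from the coordinates, with $D'=\sigma D$.

**Verification of (v).** The pixels $(1,8,0)$ and $(2,8,0)$ lie in $U$ and have different colours in $\xi$. If $\tau_1<0$, their translates have the same image under $\rho$, so the pattern cannot match. For $\tau_1>0$ use $(10,8,0)$ and $(11,8,0)$. The case $\tau_2\ne0$ follows by symmetry.

If $\tau=(0,0,\tau_3)$ with $\tau_3>0$, the pixel $(6,9,7)\in U$ of colour 0 is sent to $(6,9,8)$, which is not special and has colour 1. The case $\tau_3<0$ is symmetric. □
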